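# Worst-case safety estimates of memory-dependent abstractions of Bernoulli systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive memory abstraction is a Markov chain whose states are words of past and future outputs of a dynamical system. We ask how optimistic its safety estimates can become when memory is added to a model that is already exact. We assume an invariant sampling measure and exactly known transition probabilities. For a system with i.i.d. outputs, at least two safe labels and failure probability $\delta$ per step, we compute in closed form the infimum, over all partitions, of the asymptotic failure rate of the abstraction. It equals $\delta^2/2+\mathcal O(\delta^3)$. For a baker's map with three labels, we also construct partitions whose safety probability tends to one over horizons $\delta^{-1}\ll H\ll\delta^{-3/2}$, while the true probability tends to zero. Neither effect occurs if the words extend only into the past, or only into the future.

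## I. Introduction

Finite abstractions reduce the verification of a dynamical system to a computation on a graph or a Markov chain [1]. When only output labels are observed, it is natural to take words of outputs as abstract states. Banse, Romao, Abate and Jungers [2] introduced *adaptive memory abstractions*, in which every state has its own window of past and future outputs. They establish behavioural inclusion for these chains, and use them to estimate the probability of remaining safe.

The freedom to place each window separately distinguishes this model from its predecessors. Schmuck, Tabuada and Raisch [3] use one window for all states. They show that its position does not affect the behaviour of the abstraction, and that a longer window gives an abstraction at least as tight. The error bounds of [4] concern memory of uniform length, and variable length Markov chains [5] use only the past. Two-sided contexts of variable length appear in denoising [6], where they serve to estimate a symbol. The Cantor-Kantorovich metric of [2] does control probabilities of finite traces, but with a factor that is exponential in the horizon [7].

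In this paper, we ask what this freedom can cost. *If the memoryless abstraction is exact, can added memory make it wrong, and how much safer than the system can it then appear?* Behavioural inclusion does not answer this question, because it only concerns which words have positive probability.

Related results point in both directions. The abstraction is an instance of Ulam's method, which approximates escape rates for a class of expanding interval maps [8], but can have spurious eigenvalues on arbitrarily fine grids [9]. It also acts by repeated conditional expectations. Unrestricted products of these can approximate any measure-preserving rearrangement, by the principle of countercurrent exchange [10], [11]. We show that windows realise part of this effect, and we determine its exact asymptotic size for i.i.d. outputs. To our knowledge, no worst-case result of this kind was known.

**Contributions.** We assume throughout that the sampling measure is invariant and that there is no sampling error.

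- We give a condition on the transition graph under which the abstraction of a Markov output process is exact (Proposition 1). Without it, an eight-state abstraction of a fair coin is already wrong.
- For i.i.d. outputs, we determine the supremum of the survival rate over all partitions (Theorems 1 and 2). With at least two safe labels, a failure rate $\delta$ can be reported as nearly $\delta^2/2$ when $\delta$ is small, even by an abstraction that is arbitrarily close to the exact one in the Cantor-Kantorovich metric. With one safe label, the rate is always correct.
- Without independence, the reported probability still decays at least as fast as $e^{-\delta^2H/17}$, provided that failure has conditional probability at least $\delta$ just before and just after every word (Proposition 2).
- For a baker's map with three labels, the error on a finite-horizon safety probability can be arbitrarily close to one (Theorem 3).

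**Outline.** Section II recalls the model, and Section III studies exactness. Section IV computes the worst-case survival rate. Section V treats finite horizons, and Section VI concludes. Auxiliary proofs are in the appendices.

**Notations.** For integers $s,t\ge0$, a *timed word* $w_{[-s,t]}$ assigns a letter of a finite alphabet $A$ to each position of its *window* $[-s,t]$. We refer to negative positions as the left, and to positive positions as the right. Constants in $\mathcal O(\cdot)$ are absolute, and $u\ll v$ means $u/v\to0$.

## II. Preliminaries

This section fixes the model of [2] and the quantities that we compare.

### A. Adaptive memory abstractions

Let $\Sigma=(X,A,f,h)$ be a dynamical system with a bimeasurable bijection $f:X\to X$ and a measurable output function $h:X\to A$. The initial state $x$ is drawn from an $f$-invariant probability measure $\lambda$. The outputs $y_k=h(f^k(x))$, $k\in\mathbb Z$, then form a stationary process.

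The *cylinder* $[z]$ of a timed word $z$ is the set of initial states whose outputs agree with $z$ on its window. A *partition* is a finite set $W$ of timed words whose cylinders have positive measure and partition $X$ up to null sets.

**Definition 1** (Adaptive memory abstraction [2]). The chain $\Gamma_W$ has state set $W$, initial measure $\mu_z=\lambda([z])$ and transition matrix
$$\tau_{z,z'}=\frac{\lambda([z]\cap f^{-1}[z'])}{\lambda([z])}.$$
Each state is labeled by its letter at position $0$. $\square$

We write $Z_k$ for the states of this stationary chain and $Y_k$ for their labels. The abstraction is *exact* if $(Y_k)_{k\ge0}$ and $(y_k)_{k\geq0}$ have the same law. The time reversal of $\Gamma_W$ is the abstraction of $f^{-1}$ for the mirrored words.

One step can be simulated as follows. Complete $Z_k$ into a bi-infinite sequence $\omega^k$, by drawing the missing outputs afresh from $\lambda(\cdot\mid[Z_k])$. Shift this sequence by one position, and let $Z_{k+1}$ be the word of $W$ that it matches. A letter that leaves the window is thus forgotten, and is drawn again if it is needed later.

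A *reading rule* starts from the window $\{0\}$. Depending on the letters read so far, it either stops or adds one position on the left or on the right. If it stops within a bounded number of steps, its final words of positive measure form a partition. Adding a position on the right is the expansion used by the algorithm REFINE of [2]. Adding one on the left is the variant in [2, Remark 2].

### B. Safety probabilities

Fix a nonempty proper subset $G\subset A$ of *safe* labels. A timed word is *safe* if its letter at position $0$ lies in $G$. We compare
$$P_H=\mathbb P(y_0,\dots,y_H\in G)\quad\text{and}\quad \hat P_H(W)=\mathbb P(Y_0,\dots,Y_H\in G).$$

**Definition 2** (Survival rate). The *survival rate* of $\Gamma_W$ is $\mathsf R(W)=\lim_{H\to\infty}\hat P_H(W)^{1/H}$, and its *failure rate* is $1-\mathsf R(W)$. $\square$

Since $\mu$ is positive, the limit exists. It is the spectral radius of $\tau$ restricted to the safe states.

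**Definition 3** (Bernoulli system). The system is *Bernoulli* if its outputs are i.i.d. and every letter has positive probability. We then write $p=\mathbb P(y_0\in G)$ and $\delta=1-p$, and we let $\nu$ be the law of $y_0$ given $y_0\in G$. $\square$

For such a system, the abstraction $\Gamma_0$ on one-letter words is exact, and its survival rate is $p$. We call a variable $\xi$ *geometric* if $\mathbb P(\xi=j)=\delta p^j$ for $j\ge0$.

**Remark 1.** Consider a Bernoulli system and a reading rule that always reads $[-n,0]$. Suppose that, outside these positions, its decisions use only whether letters are safe. In the simulation, we may then postpone drawing the value of a safe future letter until it reaches position $0$. That value has law $\nu$ and is independent of everything drawn before. $\square$

## III. Exactness under added memory

We begin with a sufficient condition for exactness, and then show that exactness can fail without it.

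### A. Monotone partitions

**Definition 4** (Monotone partition). Consider the transitions $w_{[-s,t]}\to w'_{[-s',t']}$ of positive probability. The partition is *monotone* if $t'\ge t-1$ for all of them, or if $s'\le s+1$ for all of them. $\square$

This means that one chosen end of the window never moves backwards in absolute time. Partitions that use only the past, or only the future, are monotone.

**Proposition 1.** *Suppose that the outputs form a stationary Markov process of order $n\ge1$. If $W$ is monotone and all its words have at least $n$ letters, then $\Gamma_W$ is exact.*

*Proof.* The reversed process is also Markov of order $n$, so we may assume that $t'\ge t-1$ for all transitions. Condition on $Z_0,\dots,Z_{k+1}$. The shift of $\omega^k$ then has the law of the outputs given $f[Z_k]\cap[Z_{k+1}]$, whereas $\omega^{k+1}$ has their law given $[Z_{k+1}]$.

The first condition differs from the second only by letters to the left of the window of $Z_{k+1}$. By the Markov property, the two laws agree on the non-negative positions. Hence the law of
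$$(Y_0,\dots,Y_{k-1},\omega^k_0,\omega^k_1,\dots)$$
does not depend on $k$. For $k=0$, it is the law of the outputs. $\blacksquare$

### B. An inexact abstraction of a fair coin

Let the outputs be independent fair bits, and consider the partition
$$\begin{aligned}W=\{&00_{[0,1]},\ 010_{[0,2]},\ 0011_{[-1,2]},\ 1011_{[-1,2]},\\ &11_{[-1,0]},\ 001_{[-2,0]},\ 1010_{[-2,1]},\ 1011_{[-2,1]}\}.\end{aligned}$$
It is obtained by four expansions from the partition in [2, Figure 1].

Two values of $(Z_1,Z_2)$ allow the output $Y_0Y_1Y_2Y_3=1011$, and each has probability $1/16$. The pair $(1011_{[-1,2]},1011_{[-2,1]})$ forces this output. The pair $(010_{[0,2]},001_{[-2,0]})$ leaves $Y_0$ and $Y_3$ independent and fair. The abstraction therefore gives the word $1011$ probability $1/16+1/64=5/64$, instead of $1/16$.

## IV. The worst-case survival rate

We now determine how far such errors can accumulate. For $p\in(0,1)$, $\delta=1-p$ and $1\le v<1/p$, define
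$$m(v)=\mathbb E[v^{\xi}]\,\mathbb E[v^{-\xi}]=\frac{\delta^2}{(1-pv)(1-p/v)}\ge1,$$
where $\xi$ is geometric. Let $\rho(p)=\min_{1\le v<1/p}\sqrt{m(v)}/v$.

Computing this minimum amounts to maximising $v(1-pv)(v-p)$. This cubic has derivative $2\delta^2$ at $1$ and vanishes at $1/p$. The optimiser $v_*$ is therefore interior, and
$$\rho(p)=\frac{1-p}{\sqrt{v_*(1-pv_*)(v_*-p)}}<1,\qquad v_*=\frac{1+p^2+\sqrt{1-p^2+p^4}}{3p}.\tag{1}$$
At $v=1+\theta$, the cubic equals $(1+\theta)(\delta^2+\delta^2\theta-p\theta^2)$. Since $v_*=1+\delta^2+\mathcal O(\delta^3)$ as $\delta\to0$, we obtain
$$1-\rho(1-\delta)=\delta^2/2+\mathcal O(\delta^3).\tag{2}$$

| True failure rate $\delta$ | $0.5$ | $0.1$ | $0.01$ |
|---|---|---|---|
| $1-\rho(1-\delta)$ | $0.188$ | $5.51\times10^{-3}$ | $5.05\times10^{-5}$ |

*Table I. Rounded values of the worst-case failure rate.*

### A. A bound for all partitions

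On $X_G=\{y_0\in G\}$, let $a$ and $b$ be the numbers of consecutive safe outputs immediately before and immediately after time $0$. Let $D=b-a$. For $v\ge1$ and a set $U\subseteq X_G$ of positive measure, define
$$I_\pm(U)=\int_U v^{\pm D}\,d\lambda,\qquad \Lambda(U)=\frac{I_+(U)I_-(U)}{\lambda(U)^2}\ge1 .$$

The following lemma, proved in Appendix A, does not need independence. It adapts the idea of combining forward and backward martingales, due to Lyons and Zheng [12] and used by Peyre [13] to prove Carne's bound.

**Lemma 1.** *Let $H\ge1$. Assume that $a$ and $b$ are almost surely finite and that $I_\pm(X_G)<\infty$. Suppose that every path $z_0,\dots,z_H$ of safe states with positive probability satisfies*
$$\prod_{k=1}^{H-1}\Lambda([z_k])\le B\prod_{k=0}^{H-1}\Lambda(U_k),\qquad U_k=[z_k]\cap f^{-1}[z_{k+1}].\tag{3}$$
*Then $\hat P_H(W)\le v^{-H}\sqrt{B\,I_+(X_G)I_-(X_G)}$.*

We call a safe timed word *right-open* if it has no unsafe letter at a positive position, and *right-closed* otherwise. The terms *left-open* and *left-closed* are defined in the same way.

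**Theorem 1.** *For every Bernoulli system, every partition $W$ and every $H\ge1$,*
$$\hat P_H(W)\le \rho(p)^H/p .$$
*In particular, $\mathsf R(W)\le\rho(p)$.*

*Proof.* Take $v=v_*$ and write $m=m(v_*)$. Given the cylinder of a safe word, $a$ and $b$ are independent. Each is constant if the word is closed on its side, and is a constant plus a geometric variable otherwise. Hence $\Lambda=m^j$ on this cylinder, where $j\in\{0,1,2\}$ is the number of open sides. Similarly, $I_\pm(X_G)=pm$.

Consider a path as in Lemma 1, and fix one side. Let $e_k=1$ if $z_k$ is open on that side, and $e_k=0$ otherwise. The set $U_k$ is a cylinder, because the two windows that define it contain $0$ and $1$ respectively. Its letters at $0$ and $1$ are safe, so it is open on the chosen side exactly when $e_ke_{k+1}=1$.

The chosen side thus contributes to the ratio of the two products in (3) a power of $m$ with exponent
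$$\sum_{k=1}^{H-1}e_k-\sum_{k=0}^{H-1}e_ke_{k+1}\le\sum_{k=1}^{H-1}e_k(1-e_{k+1})\le\frac H2 .$$
The last inequality holds because two consecutive terms cannot both equal one. Adding the two sides gives (3) with $B=m^H$. Lemma 1 yields $\hat P_H(W)\le pm\,\rho(p)^H$, and $m=\rho(p)^2v_*^2\le p^{-2}$. $\blacksquare$

The quadratic order in (2) persists for dependent outputs. The proof is in Appendix B.

**Proposition 2.** *Consider any system as in Section II-A, and let $\delta\in(0,1)$. Suppose that, given any cylinder $[w_{[-s,t]}]$ of positive measure, each of $y_{-s-1}$ and $y_{t+1}$ is unsafe with probability at least $\delta$. Then $\hat P_H(W)\le e^{-\delta^2H/17}$ for every partition $W$ and every $H\ge1$.*

### B. Partitions that approach the bound

The proof of Theorem 1 suggests opening the two sides alternately. A partition has no access to time, but it can extract an approximate clock from the safe letters. The next lemma is a standard marker argument, given in Appendix C.

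**Lemma 2.** *Consider a Bernoulli system with $|G|\ge2$, and let $(Y_k)_{k\in\mathbb Z}$ be i.i.d. with law $\nu$. For every $\eta>0$ and all sufficiently large $n$, there is a map $c:G^{n+1}\to\{-1,1\}$ such that $c_k=c(Y_{k-n}\dots Y_k)$ satisfies $\mathbb P(c_k=c_{k-1})\le\eta$.*

**Theorem 2.** *For every Bernoulli system,*
$$\sup_W\mathsf R(W)=\begin{cases}\rho(p)&\text{if }|G|\ge2,\\ p&\text{if }|G|=1.\end{cases}$$
*If $|G|\ge2$, then for every $n_0$ the supremum is approached by partitions whose words all have the same length and whose windows all contain $[-n_0,n_0]$. If $|G|=1$, then $\mathsf R(W)=p$ for every $W$.*

The construction makes a safe segment grow at one end and shrink at the other, as in the reptation algorithm for polymers [14].

*Proof.* The case $|G|=1$ is treated in Appendix D. Let $|G|\ge2$ and write $\rho=\rho(p)$. By Theorem 1, only a lower bound is needed. We first build the partition, then describe its dynamics, and finally estimate a return probability.

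Fix $\eta\in(0,1/8)$, and take $n\ge n_0$ and $c$ from Lemma 2. For $K\ge2n+2$, use the following rule.

1. Read $[-n,n]$. If it contains an unsafe letter, extend to the right until the word has $K+2$ letters, and stop.
2. Otherwise, extend in the direction $c(y_{-n}\dots y_0)$, where $+1$ means right. Continue until an unsafe letter is read or the word has $K+2$ letters.
3. Extend in the opposite direction until the word has $K+2$ letters.

Call a state a *snake* if it consists of safe letters on $[b-K,b]$, where $n\le b\le K-n$, and one adjacent unsafe letter on the side indicated by its clock. Every such word belongs to $W$.

Suppose that $Z_{k-1}$ is a snake with $b_{k-1}>n$. After the shift, its safe segment still contains $[-n,n]$. If the clock does not change, the rule finds the same unsafe letter and keeps the same segment. If the clock changes, the rule reads beyond the open end and finds a geometric number $\xi_k$ of fresh safe letters. It then drops as many safe letters at the other end. Thus
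$$b_k=b_{k-1}-1+\tfrac12(c_k-c_{k-1})\,\xi_k,\tag{4}$$
and $Z_k$ is a snake whenever this value lies in $[n,K-n]$. By Remark 1, we may take $Y_1,Y_2,\dots$ i.i.d. with law $\nu$, and $\xi_1,\xi_2,\dots$ i.i.d. and independent of them.

Fix $u\in G^{n+1}$, and run (4) without any constraint on $b_k$, starting from $Y_{-n}\dots Y_0=u$. For large $T$, define
$$E_T=\{Y_{T-n}\dots Y_T=u,\ b_T=b_0\}.$$
The first condition has a positive probability that does not depend on $T$. It implies $c_T=c_0$, so the clock makes the same number $j$ of changes in each direction.

Given this condition, the number $T-2j$ of steps without a change has expectation at most $\eta T+2(n+1)\le2\eta T$. By Markov's inequality, with conditional probability at least $1/2$,
$$T-2j\le4\eta T.\tag{5}$$

Given such a sequence of letters, $b_T=b_0$ has probability $q(j,T)$. Here $q(j,d)$ is the probability that a sum of $j$ independent copies of $\xi-\xi'$ equals $d$, with $\xi,\xi'$ independent and geometric.

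Tilt the law of $\xi-\xi'$ by the factor $v_*^{\xi-\xi'}/m(v_*)$. The tilted law has finite variance and charges every integer. Its mean is $2$, because $v_*$ is a critical point of $m(v)/v^2$. For such a law, the local limit theorem [15] states that a sum of $j$ independent copies equals $2j$ with probability asymptotic to a positive multiple of $j^{-1/2}$. Undoing the tilt gives, for some $\gamma>0$,
$$q(j,2j)\ge\gamma j^{-1/2}\rho^{2j}\qquad\text{for all }j\ge1.$$
Moreover, $q(1,d)\ge\delta^2p^d$ for $d\geq0$. Under (5) we have $j\ge T/4\ge2$, and so
$$q(j,T)\ge q(j-1,2j-2)\,q(1,T-2j+2)\ge\gamma\,\delta^2\,T^{-1/2}\rho^T p^{4\eta T+2}.$$
It follows that $\liminf_{T\to\infty}\mathbb P(E_T)^{1/T}\ge\rho\,p^{4\eta}$.

Now fix $T$, and let $b_0=\lfloor K/2\rfloor$. Choose $K$ so large that, with probability at least $\mathbb P(E_T)/2$, the event $E_T$ occurs and $n<b_k\le K-n$ for all $k\le T$. On this event, the abstraction stays safe and returns to a snake with the same $u$ and $b_0$. Such snakes have positive initial probability. Repeating the event gives
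$$\mathsf R(W)\ge(\mathbb P(E_T)/2)^{1/T}.$$
Letting $T\to\infty$ and then $\eta\to0$ proves the claim. $\blacksquare$

**Remark 2.** If every window contains $[0,n]$, then $Y_0,\dots,Y_n$ are letters of $Z_0$ and have the correct joint law. The outputs of $\Gamma_W$ and $\Gamma_0$ can therefore be coupled to share their first $n+1$ letters. The Cantor-Kantorovich metric of [2] is the optimal transport cost when a longest common prefix of length $\ell$ costs $2^{-\ell}$. Hence $\mathsf{CK}(\Gamma_W,\Gamma_0)\le2^{-n-1}$. When $|G|\ge2$, no positive tolerance in this metric improves the worst-case survival rate. $\square$

## V. Application: safety analysis of a baker's map

Theorem 2 compares two probabilities that both tend to zero. We show next that the absolute error can also be almost as large as possible.

### A. The system

Cut $X=[0,1)^2$ into three vertical strips labeled $0,1,2$, with widths $p_0=\delta$ and $p_1=p_2=(1-\delta)/2$. On strip $i$, whose left edge is at $\ell_i$, let
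$$f(x_1,x_2)=\big((x_1-\ell_i)/p_i,\ \ell_i+p_ix_2\big).$$
With the Lebesgue measure, this is a Bernoulli system, which we denote by $\Sigma_\delta$. Strip $0$ is the obstacle, so $G=\{1,2\}$.

### B. Finite-horizon estimates

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $\delta\in(0,1/4]$, the system $\Sigma_\delta$ has a partition $W$, with words of length at most $C\delta^{-1}\log(1/\delta)$, such that*
$$\hat P_H(W)\ge1-C\,\delta^{3/4}\sqrt H\qquad\text{for all }H\ge1 .$$

The partition below repeatedly exchanges an approaching failure for a receding one at about the same distance, and conversely. The distance to the failure then evolves like a random walk.

*Proof.* Let $r=\lceil\delta^{-1/2}\rceil$ and $M=\lceil\delta^{-1}\log(1/\delta)\rceil$. The reading rule stops at once if $y_0=0$. Otherwise, set $c=1$ if $y_0=1$ and $c=-1$ if $y_0=2$. Read the positions
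$$c,\ 2c,\ \dots,\ rc,\ -c,\ (r+1)c,\ -2c,\ (r+2)c,\ \dots$$
in this order. Stop at the first $0$, or after $2M+r+1$ of these positions.

A safe state has *type* $(N,\sigma,c)$ if it contains a $0$ at position $\sigma N$, where $N\geq1$ and $\sigma=\pm1$. For $N\ge r$, the number of its letters on the opposite side is
$$o(N,\sigma,c)=\begin{cases}N-r&\text{if }c=\sigma,\\N+r-1&\text{if }c=-\sigma.\end{cases}$$
Call the state *regular* if $r+1\le N\le M$.

We first compute the transitions from a regular state. Its letter at position $1$ is safe. By Remark 1, the next value $c'$ is a fair sign, independent of the history of types. After the shift, the old $0$ is at distance $N-\sigma$, within the reading limit. On the opposite side, $o(N,\sigma,c)+\sigma$ safe letters are known. To reach the old $0$, the rule must therefore read
$$g=\max\{0,\ o(N-\sigma,\sigma,c')-o(N,\sigma,c)-\sigma\}$$
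fresh letters. We have $g=2r-1-2\sigma$ if $c=\sigma=-c'$, and $g\le2$ in all other cases.

If the fresh letters are all safe, the new type is $(N-\sigma,\sigma,c')$. Otherwise, we say that a *flip* occurs. For $1\le j\le g$, the first $0$ is the $j$-th fresh letter with probability $\delta p^{j-1}$, and the new type is then
$$\big(o(N,\sigma,c)+\sigma+j,\ -\sigma,\ c'\big).$$
Every flip has $|\Delta N|\le r$. Moreover, the law of $(\Delta N,\sigma',c')$ depends only on $(\sigma,c)$. We use these rules to define a Markov chain $(N_k,\sigma_k,c_k)$ with $N_k\in\mathbb Z$. It coincides with the type of $Z_k$ until $N_k$ leaves $[r+1,M]$.

We next bound the displacement of this chain. Expectations of increments are conditional on the current type. Since $r^2\delta\le4$, the flip probability is
$$r\delta\,\mathbf 1_{\{c=\sigma\}}+\mathcal O(\delta).\tag{6}$$
When $c=\sigma=-c'$, the values of $\Delta N$ in a flip are exactly the integers of absolute value at most $r-1-\sigma$. Each has probability $\delta+\mathcal O(r\delta^2)$. By symmetry, their contribution to $\mathbb E[\Delta N]$ is $\mathcal O(r^3\delta^2)$. The other flips contribute $\mathcal O(r\delta)$. Using (6) and $2\sigma\mathbf 1_{\{c=\sigma\}}=\sigma+c$, we find
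$$\mathbb E[\Delta N]=-\sigma+\mathcal O(\sqrt\delta),\qquad \mathbb E[\Delta\sigma]=-r\delta(\sigma+c)+\mathcal O(\delta),\qquad \mathbb E[\Delta c]=-c.$$

The leading terms cancel for
$$V=N-\frac{\sigma}{r\delta}+c,$$
so $\mathbb E[\Delta V]=\mathcal O(\sqrt\delta)$. We have $|\Delta V|\le3$ without a flip, and $|\Delta V|=\mathcal O(r)$ with one. By (6), $\mathbb E[(\Delta V)^2]=\mathcal O(\delta^{-1/2})$. Also, $|V-N|=\mathcal O(\delta^{-1/2})$.

Let $N^*=\max_{k\le H}|N_k-N_0|$. Doob's $L^2$ inequality [15], applied to the martingale part of $V$, gives
$$\mathbb E[N^*]=\mathcal O\big(\delta^{-1/2}+H\delta^{1/2}+H^{1/2}\delta^{-1/4}\big).\tag{7}$$
The law of $N^*$ depends on $(\sigma_0,c_0)$, but not on $N_0$.

It remains to average over the initial state. Each type has initial probability at most $\delta$. The probability of starting from a regular state and leaving $[r+1,M]$ by time $H$ is thus at most
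$$\delta\sum_{\sigma,c}\ \sum_{N=r+1}^{M}\Big(\mathbb P_{\sigma,c}(N^*\ge N-r)+\mathbb P_{\sigma,c}(N^*\ge M+1-N)\Big)\le8\delta\max_{\sigma,c}\mathbb E_{\sigma,c}[N^*].$$
If $Z_0$ is not regular, then either $[-r,r]$ contains a $0$, or the first $M$ outputs on one side are all safe. This has probability at most $(2r+1)\delta+2p^M=\mathcal O(\sqrt\delta)$. Regular states are safe, so (7) yields
$$1-\hat P_H(W)=\mathcal O\big(\delta^{1/2}+H\delta^{3/2}+H^{1/2}\delta^{3/4}\big).$$

For $\delta^{-1/2}\le H\le\delta^{-3/2}$, the last term dominates. For smaller $H$, stationarity gives $1-\hat P_H(W)\le(H+1)\delta\le2\delta^{3/4}\sqrt H$. For larger $H$, the claim is trivial once $C\ge1$. $\blacksquare$

Consequently, if $\delta\to0$ and $\delta^{-1}\ll H\ll\delta^{-3/2}$, then
$$P_H=(1-\delta)^{H+1}\to0\qquad\text{and}\qquad\hat P_H(W)\to1.$$

The estimator of [2, Section V] is affected in the same way. For a confidence parameter $\beta\in(0,1)$, it returns $\mu(S_\beta)$, where $S_\beta$ is the set of states from which the next $H$ states are all safe with probability at least $1-\beta$. By Markov's inequality,
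$$\mu(S_\beta)\ge1-\frac{1-\hat P_H(W)}{\beta}.$$
For every fixed $\beta$, this estimate tends to one in the regime above.

**Remark 3.** The partitions of Theorems 2 and 3 are worst cases, and they have many states. They can be reached by mixing past and future expansions, but we do not claim that a greedy algorithm selects them. REFINE as stated in [2] expands only into the future. By Proposition 1, it preserves exactness for stationary first-order Markov outputs. A two-sided variant has the same guarantee if it rejects the candidates that are not monotone, which can be checked in one pass over their transitions. $\square$

## VI. Conclusions

We have determined the largest survival rate, as a supremum, that adaptive memory abstractions can assign to a Bernoulli system. With at least two safe labels, a small failure rate $\delta$ can be reported as about $\delta^2/2$, despite exact transition probabilities and an arbitrarily small Cantor-Kantorovich error. On a baker's map, a safety probability close to zero can be reported as close to one. Monotone partitions exclude both effects.

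One finite-horizon question remains open. For $\Sigma_\delta$, the quantity $\sup_W\hat P_H(W)$ tends to one when $H\ll\delta^{-3/2}$, by Theorem 3. It tends to zero when $H\gg\delta^{-2}$, by Theorem 1. We have not located the transition between these scales. It would also be useful to find the analogue of (1) for Markov outputs, and the worst case under a bound on the number of states.

## Appendix A. Proof of Lemma 1

A safe path $z_0,\dots,z_H$ of positive probability has probability
$$\pi=\frac{\prod_{k=0}^{H-1}\lambda(U_k)}{\prod_{k=1}^{H-1}\lambda([z_k])}.$$
Give it the two further weights
$$\pi_+=\frac{\prod_{k=0}^{H-1}I_+(U_k)}{\prod_{k=1}^{H-1}I_+([z_k])},\qquad \pi_-=\frac{\prod_{k=0}^{H-1}I_-(fU_k)}{\prod_{k=1}^{H-1}I_-([z_k])}.$$

For fixed $z_k$, the sets $U_k$ are essentially disjoint subsets of $[z_k]$. Summing over $z_H,z_{H-1},\dots,z_0$ in this order gives $\sum\pi_+\le I_+(X_G)$. For fixed $z_{k+1}$, the sets $fU_k$ are essentially disjoint subsets of $[z_{k+1}]$. Summing in the opposite order gives $\sum\pi_-\le I_-(X_G)$.

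On $U_k$, both $y_0$ and $y_1$ are safe, so $D\circ f=D-2$. Invariance of $\lambda$ then gives $I_-(fU_k)=v^2I_-(U_k)$. By (3),
$$\pi_+\pi_-=v^{2H}\pi^2\,\frac{\prod_{k=0}^{H-1}\Lambda(U_k)}{\prod_{k=1}^{H-1}\Lambda([z_k])}\ge\frac{v^{2H}\pi^2}{B}.$$
Hence $\hat P_H(W)\le v^{-H}\sqrt B\,\sum\sqrt{\pi_+\pi_-}$, and the Cauchy-Schwarz inequality concludes. $\blacksquare$

## Appendix B. Proof of Proposition 2

Let $\theta=\delta^2/8$, $v=e^\theta$ and $u=4\theta^2/\delta^2=\delta^2/16$. Let $U$ be $X_G$ or the cylinder of a safe word.

Given $U$, the variable $D$ is a constant plus $\xi-\zeta$, where $\xi$ and $\zeta$ count the safe letters that prolong the run beyond the window on each side. By assumption, each is at least $j$ with probability at most $(1-\delta)^j$. Each is therefore stochastically dominated by an exponential variable of rate $\delta$. It follows that $\mathbb E\cosh(2\theta\xi)$ and $\mathbb E\cosh(2\theta\zeta)$ are at most $1/(1-u)$.

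Let $(\xi',\zeta')$ be an independent copy of $(\xi,\zeta)$. By symmetry and convexity,
$$\Lambda(U)=\mathbb E\cosh\big(\theta(\xi-\xi')-\theta(\zeta-\zeta')\big)\le\tfrac12\mathbb E\cosh\big(2\theta(\xi-\xi')\big)+\tfrac12\mathbb E\cosh\big(2\theta(\zeta-\zeta')\big).$$
For $\alpha,\alpha'\ge0$, we have $\cosh(\alpha-\alpha')\le\cosh\alpha+\cosh\alpha'-1$. Thus $\Lambda(U)\le L$, where $L=(1+u)/(1-u)$.

Lemma 1 applies with $B=L^{H-1}$ and $I_+(X_G)I_-(X_G)\le L$. It gives $\hat P_H(W)\le(e^{-\theta}\sqrt L)^H$. Finally,
$$\theta-\log\sqrt L\ge\theta-\frac{u}{1-u^2}\ge\Big(\frac18-\frac{16}{255}\Big)\delta^2\ge\frac{\delta^2}{17}.\qquad\blacksquare$$

## Appendix C. Proof of Lemma 2

Fix $\alpha\in G$. Since $0<\nu(\alpha)<1$, we can choose $i\geq1$ with $\nu(\alpha)^i\le\eta/2$. Call time $k$ *marked* if $Y_{k-i+1}=\dots=Y_k=\alpha$. Let $c_k=(-1)^{k-k'}$, where $k'$ is the last marked time in $[k-n+i-1,k]$, and let $c_k=1$ if there is none. This is a function of $Y_{k-n}\dots Y_k$.

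If $k$ is not marked and $[k-n+i-1,k-1]$ contains a marked time, then $c_k=-c_{k-1}$. The first condition fails with probability at most $\eta/2$. The probability that the second fails tends to zero as $n\to\infty$. $\blacksquare$

## Appendix D. The case of one safe label

Let $|G|=1$. Every timed word has positive probability, so two distinct words of $W$ must disagree at a common position. Exactly one state $z^*$ is open on both sides, and $\tau_{z^*,z^*}=p$. It suffices to show that this loop is the only cycle of safe states.

Consecutive states agree on their common positions after the shift. We use two consequences, valid along any safe path.

1. If two consecutive states are right-closed, the position of the first unsafe letter on the right decreases by one. In particular, every cycle contains a right-open state.
2. Let $z_0$ be left-open with window $[-s,t]$, and let $z_1,\dots,z_{j-1}$ be left-closed. Then none of $z_1,\dots,z_j$ has an unsafe letter in $[-s,0]$. This follows by induction, because a left-closed word with this property covers $[-s,0]$.

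Suppose that a cycle contains a state that is left-open and right-closed. Follow the cycle from there to the first right-open state $z_j$, and let $z_0$ be the last left-open state before it. Then $z_0$ is right-closed, and the intermediate states are closed on both sides.

Let $[-s,t]$ be the window of $z_0$, and let $i>0$ be the position of its first unsafe letter. By the first fact, the window of $z_j$ ends before $i$. By the second, $z_j$ has no unsafe letter in $[-s,0]$. The distinct words $z_0$ and $z_j$ therefore carry the unique safe letter at all their common positions, which is impossible.

By time reversal, no cycle contains a state that is left-closed and right-open. Any cycle other than the loop must therefore contain a segment $z^*,z_1,\dots,z_{j-1},z^*$, with $j\ge2$, whose intermediate states are closed on both sides. The second fact and its time reversal show that $z_1$ has no unsafe letter in the window of $z^*$. This is again impossible. $\blacksquare$

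## References

[1] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

[2] A. Banse, L. Romao, A. Abate, and R. M. Jungers, "Data-driven memory-dependent abstractions of dynamical systems via a Cantor-Kantorovich metric," arXiv:2405.08353, 2024.

[3] A.-K. Schmuck, P. Tabuada, and J. Raisch, "Comparing asynchronous $l$-complete approximations and quotient based abstractions," arXiv:1503.07139, 2015.

[4] A. Banse, G. Delimpaltadakis, L. Laurenti, M. Mazo Jr., and R. M. Jungers, "Memory-dependent abstractions of stochastic systems through the lens of transfer operators," in *Proc. HSCC*, 2025, arXiv:2502.04240.

[5] P. Bühlmann and A. J. Wyner, "Variable length Markov chains," *Ann. Statist.*, vol. 27, 1999.

[6] E. Ordentlich, M. J. Weinberger, and T. Weissman, "Multi-directional context sets with applications to universal denoising and compression," in *Proc. IEEE ISIT*, 2005.

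[7] A. Banse, A. Abate, and R. M. Jungers, "Comparing labeled Markov chains: A Cantor-Kantorovich approach," arXiv:2511.18103, 2025.

[8] C. Bose, G. Froyland, C. González-Tokman, and R. Murray, "Ulam's method for Lasota-Yorke maps with holes," *SIAM J. Appl. Dyn. Syst.*, vol. 13, 2014.

[9] M. Blank, G. Keller, and C. Liverani, "Ruelle-Perron-Frobenius spectrum for Anosov maps," *Nonlinearity*, vol. 15, 2002.

[10] A. Komisarski, "Compositions of conditional expectations, Amemiya-Andô conjecture and paradoxes of thermodynamics," *J. Funct. Anal.*, vol. 273, 2017.

[11] T. Fritz and N. Rivera, "Dynamics from iterated averaging," arXiv:2508.21416, 2025.

[12] T. J. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, vol. 157–158, 1988.

[13] R. Peyre, "A probabilistic approach to Carne's bound," *Potential Anal.*, vol. 29, 2008.

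[14] F. T. Wall and F. Mandel, "Macromolecular dimensions obtained by an efficient Monte Carlo method without sample attrition," *J. Chem. Phys.*, vol. 63, 1975.

[15] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.
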